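# Statistical Inverse Problems with Heavy Tails: Optimal Confidence Bounds for Stochastic Gradients and Their Memory Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fonseca and Saporito bounded the expected excess risk of stochastic gradient descent (SGD) for linear statistical inverse problems. We strengthen their theorem to a high-probability bound of optimal order, for any convex loss and for gradients with only a finite moment of order $p\in(1,2]$. If the gradients have effective dimension $r$, our one-pass method attains the rate $((r+\log(1/\delta))/n)^{1-1/p}$. The best bounds we know for clipped SGD have $\sqrt r\log(1/\delta)$ in place of $\log(1/\delta)$. The method screens gradients with a low-rank sketch. We also show that extra memory is unavoidable: when $\log(1/\delta)\ge r$, a one-pass method needs $\Omega(r^2)$ bits to attain this rate.

## 1 Introduction

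In an inverse problem, an unknown function $f$ is seen only through a known operator:
$$y=A[f]+\text{noise}.$$
In a Statistical Inverse Problem (SIP), the measurements are taken at random points and an estimator is judged by its risk $\mathcal R_A$. For averaged SGD with steps $\alpha_i$ on a set $\mathcal F$ of diameter $D$, Fonseca and Saporito [1, Theorem 4.9] give the bound
$$\mathbb E\Big[\mathcal R_A(\hat f_n)-\inf_{\mathcal F}\mathcal R_A\Big]\le \frac{D^2}{2n\alpha_n}+\frac Mn\sum_{i=1}^n\alpha_i, \tag{1}$$
where $2M$ bounds the second moment of the stochastic gradients.

For a single run, (1) and Markov's inequality guarantee only an error of order $D\sqrt{M/n}\,/\delta$ at confidence $1-\delta$. For better deviation bounds, [1] refers to stronger assumptions on the gradients. We determine the optimal deviation bound without such assumptions.

The rest of this section describes our contribution and earlier work. Section 2 sets up the problem and Section 3 gives examples. Section 4 contains the algorithm and the main results, and Section 5 applies them. The theorems are proved in the appendices.

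### 1.1 Contribution

Let $\Gamma$ bound the $L^p$ norm of the stochastic gradient, and let $\gamma$ bound the $L^p$ norms of its one-dimensional projections. Put $r=\Gamma^2/\gamma^2$ and $L=\log(1/\delta)$. The table lists leading terms of excess risk bounds at confidence $1-\delta$, up to constants.

| Method | Moments | Bound |
|---|---|---|
| SGD [1], with Markov's inequality | $p=2$ | $D\gamma\,(r/(\delta^2n))^{1/2}$ |
| Truncated or clipped SGD [2, 3] | $p=2$ | $D\gamma\,(rL/n)^{1/2}$ |
| Clipped SGD, refined analyses [4] ($p=2$), [5] | $1<p\le2$ | $D\gamma\,((r+\sqrt r\,L)/n)^{1-1/p}$ |
| **This paper** | $1<p\le 2$ | $D\gamma\,((r+L)/n)^{1-1/p}$ |

Our main result, Theorem 4.6, has the form of (1). It requires neither a bounded kernel, a smooth loss, nor a finite variance. No estimator improves on its rate (Theorem 4.8).

For $p=2$, the algorithm stores $O(1+\min\{r,L\})$ vectors. Theorem 4.9 shows that, in finite precision, a one-pass method with a constant number of vectors must lose a power of $r$. The same lower bound holds for streaming mean estimation. To our knowledge, both Theorem 4.6 and Theorem 4.9 are new.

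### 1.2 Literature Review

Under strong convexity, bounds in expectation such as (1) have been refined to instance-dependent rates [6, 7, 8]. We assume no curvature and study deviations.

High-probability bounds under finite variance were obtained by truncating or clipping gradients [2, 3]. The closest works to ours are those of Das, Nagaraj, Pal, Suggala and Varshney [4] and of Liu [5]. They separate $\gamma$ from $\Gamma$ but keep the factor $\sqrt r$ in front of $L$. They measure the moments of centered gradients, a case that our assumption includes.

For estimating a mean from a stored sample, the dependence on $r+L$ is due to Lugosi and Mendelson [9]. See [10] for a polynomial-time method and [11] for $p<2$. Median-of-means tournaments give bounds of this type for least squares [12], but they use the whole sample at once. Our Theorem 4.8 adapts standard lower bounds for means and is included for completeness.

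Several of our tools are borrowed. Discarding points to control their second-moment operator is the filtering principle of robust statistics; see [13] for its link with online learning and [14] for a streaming version under contamination. Our sketch combines a spectral barrier in the style of Batson, Spielman and Srivastava [15] with the shrinking step of Liberty's Frequent Directions [16]. The memory bound uses the usual division of a stream into blocks, as in [17], and Talagrand's transport inequality [18]. Transport methods were applied to rate-limited Gaussian problems in [19].

## 2 Problem Formulation

Let $\mathbb H$ be a separable Hilbert space. We observe independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with $Y\in\mathbb R^d$. The operator is given by a known measurable kernel of linear maps $\Phi(x):\mathbb R^d\to\mathbb H$, through
$$A[f](x)=\Phi(x)^*f.$$
Fix a loss $\ell$, a set $\mathcal F\subset\mathbb H$ and an initial guess $f_0\in\mathcal F$. Define the risk and the excess risk by
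$$\mathcal R_A(f)=\mathbb E\big[\ell(Y,A[f](X))-\ell(Y,A[f_0](X))\big],\qquad \mathcal E(f)=\mathcal R_A(f)-\inf_{\mathcal F}\mathcal R_A .$$
Subtracting the loss at $f_0$ does not change the excess risk, and it allows responses of infinite variance. The stochastic gradient of [1] is
$$u_f=\Phi(X)\,\partial_2\ell(Y,A[f](X)).$$

We write $\|\xi\|_p=(\mathbb E\|\xi\|^p)^{1/p}$, and $x\otimes x$ for the operator $h\mapsto\langle x,h\rangle x$.

## 3 Examples: motivation

**Deconvolution.** Let $X$ be uniform on the unit torus $\mathbb T^\nu$, and let
$$A[f](x)=\int K(x-w)f(w)\,dw$$
for a square-integrable probability density $K$. Then $\|A\|=1$, whereas $\|\Phi(x)\|^2=\int K^2$. The latter is large for a narrow blur, and it is the quantity that enters $M$ in (1). We would like it not to multiply the confidence term.

**Functional Linear Regression.** Here $X$ is a random curve, $A[f](x)=\int_0^1x(t)f(t)\,dt$ and $\Phi(x)=x$. For Gaussian curves, including Brownian motion, the kernel is unbounded. Moment conditions are therefore the natural hypotheses.

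## 4 Theoretical Results and Algorithms

**Assumption 4.1.**

1. The loss is convex in its second argument, and $\partial_2\ell$ is a measurable subgradient.
2. The set $\mathcal F$ is closed and convex with diameter at most $D$, and $\mathcal R_A$ has a minimizer $f^\circ$ in $\mathcal F$.
3. There are $p\in(1,2]$, $0<\gamma\le\Gamma$ and $G\ge0$ such that each $f\in\mathcal F$ has a deterministic center $c_f\in\mathbb H$ with
$$\|c_f\|\le G,\qquad \|u_f-c_f\|_p\le\Gamma,\qquad \|\langle u_f-c_f,h\rangle\|_p\le\gamma\|h\|\quad(h\in\mathbb H).$$

The setting of [1] is the case $p=2$, $G=0$ and $\Gamma^2=2M$, where $\gamma=\Gamma$ is always admissible. The choice $c_f=\mathbb Eu_f$ gives centered noise conditions as in [4, 5]. We continue to write $r=\Gamma^2/\gamma^2$.

### 4.1 Preliminaries

**Lemma 4.2.** *For $f,g\in\mathcal F$ we have $\mathcal R_A(f)-\mathcal R_A(g)\le\langle\mathbb Eu_f,f-g\rangle$. Moreover,*
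$$\|\mathbb Eu_f\|\le G+\gamma,\qquad \|\langle u_f-\mathbb Eu_f,h\rangle\|_p\le2\gamma\|h\|,\qquad \big\|u_f\mathbf 1\{\|u_f\|>2G\}\big\|_p\le2\Gamma .$$

*Proof.* By convexity, the difference of the losses at $f$ and $g$ lies between $\langle u_g,f-g\rangle$ and $\langle u_f,f-g\rangle$. It is therefore integrable, and taking expectations gives the first claim. The next two bounds follow from $\|\mathbb Eu_f-c_f\|\le\gamma$. The last holds because $\|u_f\|\le2\|u_f-c_f\|$ whenever $\|u_f\|>2G$. ∎

Below, $\mathbb E_i$ denotes conditional expectation given the past before step $i$.

**Lemma 4.3.** *Let $y_1,\dots,y_n$ be adapted real variables in $L^p$, and let $c,k>0$. With probability at least $1-e^{-k}$,*
$$\sum_i\min\{y_i,c\}\le\sum_i\mathbb E_iy_i+c\sum_i\mathbb E_i|y_i/c|^p+ck .$$
*If $0\le y_i\le c$, this gives $\sum_iy_i\le2\sum_i\mathbb E_iy_i+ck$.*

*Proof.* For all real $z$ we have $e^{\min\{z,1\}}\le1+z+|z|^p$, as one checks separately for $z<-1$, $|z|\le1$ and $z>1$. Hence
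$$\exp\sum_{i\le j}\big(\min\{y_i/c,1\}-\mathbb E_iy_i/c-\mathbb E_i|y_i/c|^p\big)$$
is a supermartingale in $j$. Apply Markov's inequality. ∎

### 4.2 Filtered Estimator of the Gradient

Clipping cannot tell whether several large gradients point in the same direction. We use a sketch to remember the directions in which large gradients have already been accepted.

Fix an integer $J\ge1$. Let $S$ be a self-adjoint operator of finite rank whose nonzero eigenvalues $\lambda_j$ lie in $(0,1)$. Summing over these eigenvalues, define
$$\Lambda(S)=\sum_j\frac1{1-\lambda_j},\qquad \Psi(S)=\sum_j\log\frac1{1-\lambda_j}.$$
Call $S$ a *sketch* if $\Lambda(S)\le J$. A sketch has rank at most $J$ and satisfies $0\le\Psi(S)\le J$. The *score* of a vector $x$ is
$$q(S,x)=\langle x,(I-S)^{-1}x\rangle\ \ge\ \|x\|^2.$$
When $q(S,x)\le1$, define the update
$$U(S,x)=\big(S+\tfrac12x\otimes x-\eta I\big)_+,$$
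where $(\cdot)_+$ is the positive part and $\eta\ge0$ is the smallest number for which the result is a sketch.

**Lemma 4.4.** *The update is well defined. Let $S_0=0$ and $S_i=U(S_{i-1},x_i)$, where $q_i=q(S_{i-1},x_i)\le1$. For any weights $0\le w_1\le\dots\le w_n$,*
$$\sum_{i=1}^nw_i\,x_i\otimes x_i\preceq\Big(4w_n+\frac2J\sum_{i=1}^nw_iq_i\Big)I .$$

*Proof.* Put $S'=S+\frac12x\otimes x$, $q=q(S,x)$ and $z=(I-S)^{-1/2}x$, so that $\|z\|^2=q\le1$. Then
$$I-S'=(I-S)^{1/2}\big(I-\tfrac12z\otimes z\big)(I-S)^{1/2}.$$
Thus the eigenvalues of $S'$ are less than $1$. Taking determinants gives
$$\Psi(S')=\Psi(S)-\log(1-q/2)\le\Psi(S)+q.$$

The function $t\mapsto\Lambda((S'-tI)_+)$ is nonincreasing, right-continuous and zero for $t\ge1$. Hence the smallest admissible $\eta$ exists. The function exceeds $J$ on $[0,\eta)$, so
$$\Psi(S')-\Psi(U(S,x))=\int_0^\eta\Lambda((S'-tI)_+)\,dt\ge J\eta .$$
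Also $S'\preceq U(S,x)+\eta I$. Along the sequence, we obtain
$$\tfrac12x_i\otimes x_i\preceq S_i-S_{i-1}+\eta_iI,\qquad J\eta_i\le q_i+\Psi(S_{i-1})-\Psi(S_i).$$

Set $w_0=0$. Summation by parts gives
$$\sum_iw_i(S_i-S_{i-1})\preceq w_nS_n\preceq w_nI$$
and
$$\sum_iw_i\big(\Psi(S_{i-1})-\Psi(S_i)\big)\le\sum_i(w_i-w_{i-1})\Psi(S_{i-1})\le Jw_n .$$
Combining the last three displays proves the lemma. ∎

We now choose the parameters. For an integer $k\ge1$, set
$$J=\min\{k,\lceil r\rceil\},\qquad s=\gamma+\frac{\Gamma}{\sqrt k},\qquad i_0=\max\Big\{1,\Big\lceil k\big(2G\sqrt k/s\big)^p\Big\rceil\Big\},$$
$$t_i=\max\{i,i_0\},\qquad \tau_i=s\,(t_i/k)^{1/p}.$$
If $G=0$, then $t_i=i$. In all cases,
$$\Gamma\le s\sqrt J,\qquad \tau_i\ge2G\sqrt k,\qquad (s/\tau_i)^p=k/t_i. \tag{2}$$

Given a step $i$, a point $f\in\mathcal F$, a sketch $S$ and the gradient $u=u_f$, define
$$x=\frac{u\,\mathbf 1\{\|u\|>\tau_i\}}{\sqrt J\,\tau_i},\qquad q=q(S,x),\qquad \chi=\mathbf 1\big\{q\le1,\ |\langle u,f-f_0\rangle|\le D\tau_i\big\}. \tag{3}$$
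The filtered gradient is $\chi u$. A gradient with $\|u\|\le\tau_i$ is always accepted. Every accepted gradient satisfies $\|u\|\le\sqrt k\,\tau_i$.

**Lemma 4.5.** *For fixed $i$, $f$ and $S$, and every $h\in\mathbb H$,*
$$\big\|\langle u,h\rangle\mathbf 1\{\|u\|>\tau_i\}\big\|_p\le s\|h\|,\qquad \mathbb Eq^{p/2}\le\frac{6k}{t_i},\qquad \mathbb P(\chi=0)\le\frac{7k}{t_i}.$$

*Proof.* Lemma 4.2 gives $\mathbb P(\|u\|>\tau_i)^{1/p}\le2\Gamma/\tau_i$. Writing $u=(u-c_f)+c_f$, we bound the first norm by $(\gamma+2G\Gamma/\tau_i)\|h\|$. By (2), this is at most $s\|h\|$.

Let $(\lambda_j,e_j)$ be the nonzero eigenpairs of $S$ and put $\omega_j=\lambda_j/(1-\lambda_j)$. Then
$$q=\|x\|^2+\sum_j\omega_j\langle x,e_j\rangle^2,\qquad \sum_j\omega_j\le J.$$
By Lemma 4.2 and (2), $\mathbb E\|x\|^p\le(2s/\tau_i)^p\le4k/t_i$. For independent random signs $\varepsilon_j$, the vector $h_\varepsilon=\sum_j\varepsilon_j\sqrt{\omega_j}\,e_j$ has norm at most $\sqrt J$. Khintchine's inequality states that $(\sum_j z_j^2)^{1/2}\le\sqrt2\,\mathbb E|\sum_j\varepsilon_jz_j|$. Together with Jensen's inequality and the first claim, it gives
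$$\mathbb E\Big(\sum_j\omega_j\langle x,e_j\rangle^2\Big)^{p/2}\le2\,\mathbb E|\langle x,h_\varepsilon\rangle|^p\le2(s/\tau_i)^p=\frac{2k}{t_i}.$$
Subadditivity of $t\mapsto t^{p/2}$ proves the second claim.

By Markov's inequality, the first test in (3) fails with probability at most $6k/t_i$. The second can fail only if $\|u\|>\tau_i$. By the first claim, it fails with probability at most $(s/\tau_i)^p=k/t_i$. ∎

### 4.3 Proposed Algorithm

> **Algorithm 1: Filtered SGD-SIP**
>
> Set $\hat g_0=f_0$ and $S_0=0$. For $i=1,\dots,n$:
>
> 1. Compute $u_i=\Phi(X_i)\,\partial_2\ell(Y_i,A[\hat g_{i-1}](X_i))$.
> 2. Compute $x_i,q_i,\chi_i$ from (3) with $f=\hat g_{i-1}$ and $S=S_{i-1}$.
> 3. Set $S_i=U(S_{i-1},\chi_ix_i)$.
> 4. Set $\hat g_i=\Pi_{\mathcal F}(\hat g_{i-1}-\alpha_i\chi_iu_i)$.
>
> Return $\hat f_n=\frac1n\sum_{i=1}^n\hat g_{i-1}$.

Here $\Pi_{\mathcal F}$ is the projection onto $\mathcal F$. It enforces $\hat g_i\in\mathcal F$, a property that the proof in [1] also uses.

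The algorithm stores $O(J)$ vectors and does not need to know $n$ in advance. The sketch is consulted only when $\|u_i\|>\tau_i$, which has probability at most $4Jk/i$. Each consultation takes $O(J^2)$ vector operations and a spectral computation of size at most $J+1$. The expected additional work thus grows only logarithmically with $n$.

### 4.4 Main Result

Define
$$V_i=\frac{k^2\tau_i^2}{t_i}=\big(\Gamma+\gamma\sqrt k\big)^2\Big(\frac{t_i}k\Big)^{2/p-1}.$$
For $p=2$ this does not depend on $i$, and it plays the role of $M$ in (1).

**Theorem 4.6.** *Let Assumption 4.1 hold. Let $\delta\in(0,1)$, $k\ge\log(3/\delta)$ and $n\ge\max\{k,i_0\}$. Let the steps be deterministic, positive and nonincreasing, with $\alpha_1=\alpha_{i_0}$. Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal E(\hat f_n)\le\frac{D^2}{2n\alpha_n}+\frac1n\sum_{i=1}^n\alpha_i\,(2G^2+5V_i)+17D\sqrt{\frac{V_n}n}.$$
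*The same quantity bounds $\mathbb E\,\mathcal E(\hat f_n)$.*

The proof is in Appendix A. To tune the steps, note that $\sum_{i\le n}i^{1/p-1}\le pn^{1/p}$ implies
$$\sum_{i=1}^n\tau_i/t_i\le2\tau_n. \tag{4}$$

**Corollary 4.7.** *In Theorem 4.6, take $\alpha_i=D/\big(4(G\sqrt{t_i}+k\tau_i)\big)$. If $k=\lceil r+\log(3/\delta)\rceil$, then with probability at least $1-\delta$,*
$$\mathcal E(\hat f_n)\le\frac{3DG}{\sqrt n}+44\,D\gamma\Big(\frac{\lceil r+\log(3/\delta)\rceil}{n}\Big)^{1-1/p}.$$
*For $p=2$ one may instead take $k=\lceil\log(3/\delta)\rceil$, which gives*
$$\mathcal E(\hat f_n)\le\frac{D}{\sqrt n}\Big(3G+22\,\Gamma+22\,\gamma\sqrt{\lceil\log(3/\delta)\rceil}\Big).$$

*Proof.* By (4), the bound of Theorem 4.6 is at most $3DG/\sqrt n+(2+\frac52+17)Dk\tau_n/n$. Now use $k\tau_n/n=s(k/n)^{1-1/p}$, and $s\le2\gamma$ when $k\ge r$. ∎

We turn to lower bounds. Let $\mathcal P_m(p,D,\gamma)$ be the following class of problems. The space is $\mathbb H=\mathbb R^m$, the operator is $A[f](x)=\langle x,f\rangle$ with $X$ bounded, the loss is the squared loss, and $\mathcal F$ is the centered ball of diameter $D$. The law of $(X,Y)$ satisfies Assumption 4.1 with $G=0$ and $\Gamma=\gamma\sqrt m$, so that $r=m$. Estimators take values in $\mathcal F$ and may be randomized. Recall that $L=\log(1/\delta)$.

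**Theorem 4.8.** *Let $\delta<1/16$ and $n\ge m+L$. For every estimator $\hat f$, there is a problem in $\mathcal P_m(p,D,\gamma)$ on which, with probability greater than $\delta$,*
$$\mathcal E(\hat f)\ge\frac{D\gamma}{900}\Big(\frac{m+L}{n}\Big)^{1-1/p}.$$

Thus Corollary 4.7 is optimal up to an absolute constant when $G=0$.

A *one-pass method with $B$ bits* keeps a state in $\{0,1\}^B$, updates it from each new observation, and computes its output from the final state. The update maps are arbitrary measurable functions. They may depend on time and on a random seed that is not counted as memory.

**Theorem 4.9.** *Let $B\ge m$, and suppose that*
$$a:=\Big(\frac{m^2}{12B}\Big)^{1/5}\ge3,\qquad L\ge m,\qquad n\ge aL .$$
*For every one-pass method with $B$ bits, there is a problem in $\mathcal P_m(p,D,\gamma)$ on which, with probability greater than $\delta$,*
$$\mathcal E(\hat f)\ge\frac{D\gamma}{52}\Big(\frac{a}{24\log a}\cdot\frac Ln\Big)^{1-1/p}.$$

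On these problems, Corollary 4.7 gives $77D\gamma(L/n)^{1-1/p}$. Matching it within a constant factor forces $a$ to be bounded, and hence $B=\Omega(m^2)$. Algorithm 1 stores $O(m^2)$ real numbers, which is the same order up to the word length. For $p=2$, any method with $m\cdot\mathrm{polylog}(m)$ bits loses a factor $m^{1/10}$, up to logarithms. This includes clipped SGD at such precision, whatever its steps and thresholds.

## 5 Deconvolution and Functional Linear Regression: explicit bounds

Take the squared loss and $Y=A[f^\circ](X)+\epsilon$, with $\mathbb E[\epsilon\mid X]=0$ and $\mathbb E[|\epsilon|^p\mid X]\le\sigma^p$. In both examples we use $G=0$.

**Deconvolution.** Let $\mathcal F=\{0\le f\le1\}\subset L^2(\mathbb T^\nu)$, so that $D=1$, and let $C=\int K^2$. Since $|A[f-f^\circ]|\le1$, the residual has conditional $L^p$ norm at most $1+\sigma$. We may therefore take $\gamma=1+\sigma$ and $r=C$. For $p=2$, with probability at least $1-\delta$,
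$$\mathcal E(\hat f_n)\le\frac{22(1+\sigma)}{\sqrt n}\Big(\sqrt C+\sqrt{\lceil\log(3/\delta)\rceil}\Big).$$
The confidence term does not depend on the blur. The corresponding term for clipped SGD in Section 1.1 carries a factor $C^{1/4}$.

**Functional Linear Regression.** Let $X$ be a centered Gaussian element of $L^2[0,1]$. Then $u_f=(\langle X,f-f^\circ\rangle-\epsilon)X$. The Gaussian fourth moment gives
$$\|\langle X,g\rangle\langle X,h\rangle\|_2\le\sqrt3\,\|A[g](X)\|_2\,\|A[h](X)\|_2 .$$
With $\kappa=\sigma+\sqrt3\|A\|D$, we may take $\gamma=\kappa\|A\|$ and $\Gamma=\kappa\|A\|_{\mathrm{HS}}$. The effective dimension is then the stable rank $\|A\|_{\mathrm{HS}}^2/\|A\|^2$ of the operator.

## 6 Conclusion

Adding a spectral filter to SGD turns (1) into a deviation bound of optimal order under weaker assumptions. At high confidence, the memory used by the filter is necessary up to the word length.

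Some questions remain. Like clipping, the filter needs the confidence level and bounds on the moments. When $G>0$, the guarantee starts only at $n=i_0$. We do not claim that the exponent in Theorem 4.9 is sharp, and we do not determine the least memory needed when $L\ll r$.

## Appendix A. Proof of Theorem 4.6

Put
$$h_i=\hat g_{i-1}-f^\circ,\qquad \mu_i=\mathbb E_iu_i,\qquad \zeta_i=\langle\mu_i-\chi_iu_i,h_i\rangle .$$
The point $\hat g_{i-1}$ and the sketch $S_{i-1}$ are determined by the past, so Lemmas 4.2 and 4.5 apply conditionally.

The projection is nonexpansive, so
$$\langle\chi_iu_i,h_i\rangle\le\frac{\|h_i\|^2-\|h_{i+1}\|^2}{2\alpha_i}+\frac{\alpha_i}2\chi_i\|u_i\|^2 .$$
Sum over $i$, using $\|h_i\|\le D$ and the monotonicity of the steps. Convexity of the risk and Lemma 4.2 give
$$n\,\mathcal E(\hat f_n)\le\frac{D^2}{2\alpha_n}+\frac12\sum_i\alpha_i\chi_i\|u_i\|^2+\sum_i\zeta_i. \tag{5}$$
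We control the two sums on three events, each of probability at least $1-e^{-k}$.

**Step 1: the squared norms.** Let $y_i=\alpha_i\chi_i\|u_i\|^2\mathbf 1\{\|u_i\|>2G\}$. Accepted gradients have norm at most $\sqrt k\tau_i$. By Lemma 4.2 and (2),
$$\mathbb E_iy_i\le\alpha_i(\sqrt k\tau_i)^{2-p}(2s\sqrt k)^p\le4\alpha_iV_i,\qquad y_i\le\alpha_it_iV_i/k .$$
For $j\le t_i$ we have $\alpha_j\ge\alpha_i$. We also have $V_j\ge jV_i/t_i$, because $V_j/t_j$ is nonincreasing. Hence $\alpha_it_iV_i\le2\sum_{j\le n}\alpha_jV_j$. Lemma 4.3 with $c=\frac2k\sum_j\alpha_jV_j$ gives, on the first event,
$$\sum_i\alpha_i\chi_i\|u_i\|^2\le4G^2\sum_i\alpha_i+10\sum_i\alpha_iV_i. \tag{6}$$

**Step 2: the accepted large gradients.** We have $0\le\tau_i^2\chi_iq_i\le\tau_n^2$ and $\chi_iq_i\le q_i^{p/2}$. Since $\tau_i^2/t_i$ is nondecreasing, Lemma 4.5 gives
$$\mathbb E_i[\tau_i^2\chi_iq_i]\le6k\tau_n^2/n.$$
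By Lemma 4.3, $\sum_i\tau_i^2\chi_iq_i\le13k\tau_n^2$ on the second event. Define
$$b_i=\chi_i\mathbf 1\{\|u_i\|>\tau_i\}\langle u_i,f_0-f^\circ\rangle=\sqrt J\,\tau_i\langle\chi_ix_i,f_0-f^\circ\rangle .$$
Apply Lemma 4.4 to the vectors $\chi_ix_i$ with weights $\tau_i^2$. On the same event,
$$\sum_ib_i^2\le(4J+26k)D^2\tau_n^2\le30kD^2\tau_n^2. \tag{7}$$

**Step 3: the truncated errors.** Write
$$\zeta_i=\langle\mu_i-u_i,h_i\rangle+(1-\chi_i)\langle u_i,h_i\rangle .$$
A rejection requires $\|u_i\|>\tau_i$. Lemmas 4.2 and 4.5 and Hölder's inequality therefore give
$$\mathbb E_i|\zeta_i|^p\le(3Ds)^p,\qquad \mathbb E_i\zeta_i\le Ds\Big(\frac{7k}{t_i}\Big)^{1-1/p}\le\frac{3Dk\tau_i}{t_i}.$$
By (4), $\sum_i\mathbb E_i\zeta_i\le6Dk\tau_n$. Take $c=5D\tau_n$. By (2), $\sum_i\mathbb E_i|\zeta_i/c|^p\le3k/5$. On the third event, Lemma 4.3 gives
$$\sum_i\min\{\zeta_i,c\}\le(6+3+5)Dk\tau_n. \tag{8}$$

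**Step 4: the overshoot.** Since $n\ge k$, we have $\|\mu_i\|\le G+\gamma\le\frac32\tau_n$. We also have
$$|\langle\chi_iu_i,h_i\rangle|\le D\tau_i+|b_i|.$$
This is immediate if $\chi_i=0$ or $\|u_i\|\le\tau_i$. Otherwise it follows from $h_i=(\hat g_{i-1}-f_0)+(f_0-f^\circ)$ and the second test in (3).

Hence $\zeta_i\le c/2+|b_i|$, and
$$(\zeta_i-c)_+\le(|b_i|-c/2)_+\le\frac{b_i^2}{2c}.$$
By (7), these terms sum to at most $3Dk\tau_n$. With (8), we get
$$\sum_i\zeta_i\le17Dk\tau_n=17D\sqrt{nV_n}.$$
Insert this and (6) into (5). The total failure probability is at most $3e^{-k}\le\delta$.

For the bound in expectation, take expectations in (5) and use the bounds on $\mathbb E_iy_i$ and $\mathbb E_i\zeta_i$. ∎

## Appendix B. Proof of Theorem 4.8

Both lower bounds use the following family. Fix $0<N\le n$ and put $\rho=N/n$. Let $\theta\in\mathbb R^m$ satisfy $\frac12\le\|\theta\|^2\le2$, and define
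$$Z=\beta(\xi+y\theta),\qquad X=Z/\|Z\|,\qquad Y=5\|Z\|, \tag{9}$$
with $X=0$ when $Z=0$. Here $\beta\sim\mathrm{Bernoulli}(\rho)$, $\xi\sim\mathcal N(0,I_m)$ and the scalar $y$ are independent, with $\mathbb Ey\ge2/3$ and $\mathbb Ey^2\le2$. Take $\mathcal F$ to be the unit ball and $\ell(v,v')=\frac12(v-v')^2$.

**Lemma B.1.** *This problem belongs to $\mathcal P_m(p,D,\gamma)$ with $D=2$ and $\gamma=13\rho^{1/p}$. Every $f\in\mathcal F$ with $\langle f,\theta\rangle\le\|\theta\|/2$ satisfies*
$$\mathcal E(f)\ge\frac{D\gamma}{52}\Big(\frac Nn\Big)^{1-1/p}.$$

*Proof.* The gradient $u_f=\langle X,f\rangle X-5Z$ vanishes when $\beta=0$. Given $\beta=1$, the second-moment matrix of $Z$ is at most $5I$. So each unit projection of $u_f$ has conditional $L^2$ norm at most $1+5\sqrt5\le13$, and $u_f$ has conditional $L^2$ norm at most $13\sqrt m$. This proves the moment bounds. Next,
$$\mathcal R_A(f)-\mathcal R_A(0)=\tfrac12\mathbb E\langle X,f\rangle^2-5\rho\,(\mathbb Ey)\langle\theta,f\rangle .$$
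The first term lies in $[0,\rho/2]$, and $5(\mathbb Ey)\|\theta\|\ge2$. Comparing $f$ with $\theta/\|\theta\|$ gives $\mathcal E(f)\ge\rho/2$, which is the stated bound. ∎

Replacing $(X,Y,\mathcal F)$ by $(c_1X,c_1c_2Y,c_2\mathcal F)$ produces any prescribed $D$ and $\gamma$ and preserves $\mathcal E/(D\gamma)$. It therefore suffices to treat (9).

We also use the following consequence of data processing. For laws $P,Q$ and any event $E$,
$$Q(E)\log\frac1{P(E)}\le\mathrm{KL}(Q\|P)+\log2. \tag{10}$$

Now take $y=1$ and draw $\theta$ uniformly from $\{\pm m^{-1/2}\}^m$. We consider two values of $N$.

*First, let $N=L/2$.* Let $P$ be the joint law of $\theta$, the data and the seed. Let $Q$ be the corresponding law when $Z_i=\beta_i\xi_i$. Then $\mathrm{KL}(Q\|P)=N/2$. Under $Q$ the estimator is independent of $\theta$, so $Q(\langle\hat f,\theta\rangle\le0)\ge1/2$. By (10),
$$P(\langle\hat f,\theta\rangle\le0)\ge e^{-L/2}/4>\delta .$$

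*Second, let $N=m/256$.* Condition on the $\beta_i$ and let $N'$ be their sum. The expected absolute value of the posterior mean of $\operatorname{sign}\theta_j$ equals the total variation distance between the two laws $\mathcal N(\pm m^{-1/2},1)^{\otimes N'}$. By Pinsker's inequality, this is at most $\sqrt{N'/m}$. Therefore
$$\mathbb E\big\|\mathbb E[\theta\mid\text{data}]\big\|^2\le\sqrt{N/m}=1/16,$$
and so $\mathbb E\langle\hat f,\theta\rangle\le1/4$. Since $\langle\hat f,\theta\rangle\ge-1$, we get $P(\langle\hat f,\theta\rangle\le1/2)\ge1/6>\delta$.

In each case, some fixed $\theta$ has failure probability greater than $\delta$. The larger value of $N$ is at least $(m+L)/258$, and $52\sqrt{258}<900$. Lemma B.1 completes the proof. ∎

## Appendix C. Proof of Theorem 4.9

We first show that a short summary of a Gaussian matrix is insensitive to a random shift of rank one.

**Lemma C.1.** *Let $\Xi$ be a $t\times m$ standard Gaussian matrix, and let $F:\mathbb R^{t\times m}\to\{0,1\}^B$ be measurable. Let $v\in\mathbb R^t$ and $\theta\sim\mathcal N(0,I_m/m)$ be independent, with $\mathbb E\,vv^\top\preceq aI$. For fixed $v$ and $\theta$, put*
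$$\Delta(v,\theta)=\mathrm{KL}\big(\mathrm{Law}\,F(\Xi)\,\big\|\,\mathrm{Law}\,F(\Xi+v\theta^\top)\big).$$
*Then $\mathbb E\,\Delta(v,\theta)\le(aB+\mathbb E\|v\|^4)/m$.*

*Proof.* Let $W=F(\Xi)$, and let $\nu_w$ be the law of $\Xi$ given $W=w$. Its divergence from the standard Gaussian law is $\log(1/\mathbb P(W=w))$.

Talagrand's inequality [18] states that any law can be coupled with the standard Gaussian law so that the mean squared distance is at most twice its divergence from that law. Apply it to each $\nu_w$. We obtain a standard Gaussian matrix $\Xi'$, **independent of $W$**, such that
$$\mathbb E\|\Xi-\Xi'\|_{\mathrm F}^2\le2H(W)\le2B, \tag{11}$$
where $H$ denotes entropy. This coupling does not depend on $v$.

Fix $v$. The Gaussian likelihood ratio gives
$$\mathbb E_\theta\Delta(v,\theta)=\frac{\|v\|^2}2-\mathbb E\log\int e^{\langle v,z\theta\rangle}\,\nu_W(dz), \tag{12}$$
where $W$ and $\theta$ are independent.

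Put $\lambda=\|v\|^2/m$. If $\lambda>1/2$, Jensen's inequality bounds (12) by $\|v\|^2/2\le\|v\|^4/m$.

If $\lambda\le1/2$, realize $\theta$ as
$$\theta=\frac{\Xi'^\top v}{m}+\sqrt{\frac{1-\lambda}m}\;\xi',$$
with $\xi'$ an independent standard Gaussian vector. This $\theta$ has law $\mathcal N(0,I_m/m)$ and is independent of $W$, so it may be used in (12).

The Gibbs variational inequality states that $\log\int e^\varphi d\nu\ge\int\varphi\,d\nu'-\mathrm{KL}(\nu'\|\nu)$. Apply it with $\nu=\nu_W$ and with $\nu'$ the law of $\Xi$ given $(W,\theta)$. Writing $\mathrm I$ for mutual information, we get
$$\mathbb E\log\int e^{\langle v,z\theta\rangle}\nu_W(dz)\ge\mathbb E\langle v,\Xi\theta\rangle-\mathrm I(\Xi;\theta\mid W).$$
Both $\Xi$ and $\Xi'$ are standard Gaussian, so
$$\mathbb E\langle v,\Xi\theta\rangle=\frac1m\mathbb E\langle\Xi^\top v,\Xi'^\top v\rangle=\|v\|^2-\frac{\mathbb E\|(\Xi-\Xi')^\top v\|^2}{2m}.$$
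Since $(W,\Xi)\to\Xi'\to\theta$ is a Markov chain,
$$\mathrm I(\Xi;\theta\mid W)\le \mathrm I(\Xi';\theta)=-\frac m2\log(1-\lambda)\le\frac{\|v\|^2}2+\frac{\|v\|^4}{2m}.$$
In both cases, therefore,
$$\mathbb E_\theta\Delta(v,\theta)\le\frac{\mathbb E\|(\Xi-\Xi')^\top v\|^2}{2m}+\frac{\|v\|^4}m .$$
Average over $v$ and use (11). ∎

*Proof of Theorem 4.9.* Set
$$N=\frac{La}{24\log a},\qquad T=\frac m{6a^3},\qquad R=\lceil N/T\rceil .$$
The hypotheses give $m\ge12a^5$, $a\le T\le N\le n$ and $R\le2N/T\le n$. Divide the stream into $R$ consecutive blocks, each of length at most $2n/R\le2T/\rho$.

**Two experiments.** In both, draw $\theta\sim\mathcal N(0,I_m/m)$, the seed and the $\beta_i$ independently. The marks $y_i$ are independent of these and of each other, and take the values $1$ and $1-a$.

- Under $P$, the value $1-a$ has probability $a^{-2}$, and the data follow (9). Here $\mathbb Ey=1-1/a\ge2/3$ and $\mathbb Ey^2\le2$.
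- Under $Q$, the value $1-a$ has probability $a^{-1}$, and the data are built from $Z_i=\beta_i\xi_i$. Here $\mathbb Ey=0$, $\mathbb Ey^2\le a$ and $\mathbb Ey^4\le a^3$.

Regard $P$ and $Q$ as the joint laws of $\theta$, the seed, the pairs $(\beta_i,\beta_iy_i)$ and the memory states at the ends of the blocks.

**The divergence.** We apply the chain rule. The pairs contribute
$$N\,\mathrm{KL}\big(\mathrm{Bernoulli}(a^{-1})\,\|\,\mathrm{Bernoulli}(a^{-2})\big)\le\frac{N\log a}a.$$

For one block, condition on the seed, all the $\beta_i$ and the incoming state. Let $\Xi$ have the rows $\xi_i$ of that block, and let $v$ have the entries $\beta_iy_i$. For one and the same map $F$, the outgoing state is $F(\Xi)$ under $Q$ and $F(\Xi+v\theta^\top)$ under $P$.

The chain rule averages under $Q$, where the states do not depend on $\theta$ or on the marks. Thus, after our conditioning, $v$ and $\theta$ are independent, $\theta$ keeps its law, and $\mathbb E\,vv^\top\preceq aI$. So Lemma C.1 applies. Averaging also over the $\beta_i$,
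$$\mathbb E\|v\|^4\le(2Ta)^2+2Ta^3\le6T^2a^2 .$$
Summing over the blocks gives
$$\mathrm{KL}(Q\|P)\le\frac{N\log a}a+\frac{2N}T\cdot\frac{aB+6T^2a^2}m=\frac{N(\log a+3)}a\le\frac L6 .$$

**The failure event.** Let
$$E=\big\{\langle\hat f,\theta\rangle\le0,\ \tfrac12\le\|\theta\|^2\le2\big\}.$$
Under $Q$ the output is independent of $\theta$. Symmetry and Chebyshev's inequality give $Q(E)\ge\frac12(1-8/m)\ge\frac13$. By (10),
$$P(E)\ge e^{-L/2}/8>e^{-L}=\delta .$$
Hence, for some fixed $\theta$ with $\frac12\le\|\theta\|^2\le2$, the method returns $\langle\hat f,\theta\rangle\le0$ with probability greater than $\delta$. Lemma B.1 gives the stated bound. ∎

**Remark C.2.** The bound on $P(E)$ does not use that the output lies in a ball. An estimate $\hat\mu$ of $\mathbb EZ$ with $\langle\hat\mu,\theta\rangle\le0$ has error at least $2\rho/5$, while $\operatorname{Cov}Z\preceq5\rho I$. Under the hypotheses of Theorem 4.9, every one-pass mean estimator with $B$ bits therefore misses the sub-Gaussian rate
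$$\sqrt{\frac{\operatorname{tr}\operatorname{Cov}Z+L\,\|\operatorname{Cov}Z\|}{n}}$$
by a factor of order at least $\sqrt{a/\log a}$ on some distribution.
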